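# RelayPruning: The Limits of Proxy Probabilities in Stochastic Dynamic-Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dynamic trees sample draft tokens and then prune the tree to a budget of $R$ nodes. To remain lossless, RheoSampling ranks each sampled token by a proxy probability, so that the token's fate is settled without reading it. We ask which other pruning rules are lossless under the same verifier, and whether any of them accepts more tokens.

We first give an exact criterion: once the dropped samples are redrawn, the samples along every path must be independent and correctly distributed. Proxy rules also enforce independence across branches, and this has a cost. We construct **RelayPruning**, which reads samples before deciding on them and is lossless for every target. On explicit instances, its expected acceptance length exceeds that of every proxy rule by a factor $\Omega(\log R)$. It has the same advantage over layer-wise noise-coupled trees with independent node noise.

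This order is the largest possible: an explicit proxy rule is within $O(\log R)$ of every lossless pruner on every instance. If the proxy rule is given $B\ge R$ nodes, the worst-case ratio is $\Theta(1+R\log R/B)$.

## 1 Introduction

Speculative decoding [1, 2] checks several drafted tokens in one pass of the target model. Dynamic trees [3, 4] make better use of that pass by generating many candidates and retaining the most promising ones. When the candidates are sampled, however, selecting among them can bias the output.

Hu, Weng, Zhang and Yairi [5] address this with RheoSampling. Each candidate pool contains one sampled token, which competes for survival under a proxy score fixed before sampling. They prove that the method is lossless, regard independence from the sampled value as necessary, and leave the choice of proxy to tuning. DySpec [6] and DSpark [7] impose similar non-anticipation requirements. We call such rules *blind*.

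This raises a question that a sufficiency proof cannot settle: **is a well-chosen proxy as good as any lossless pruning rule?**

The answer is no, and we determine the gap up to constants. Dropping a sample has the same effect on the verifier as drawing it again. A pruner can therefore redraw unfavorable samples on the branch that will receive its budget, provided it introduces the opposite bias on that branch when the budget goes elsewhere.

The paper makes three contributions.

- **An exact criterion for losslessness.** We characterize all pruners that are lossless under RheoVerification (Theorem 1). The criterion does not involve the target.
- **An unbounded separation.** With one lead token and one sample per pool, RelayPruning beats every blind pruner by $\Omega(\log R)$ (Theorem 2). The separation extends to the recent noise-coupled trees [8, 9] (Theorem 6).
- **A matching guarantee for proxies.** A blind rule, ReachProxy, is always within $O(\log R)$ of the lossless optimum (Theorem 3). Moreover, some blind rule with $2R/\delta$ nodes matches any given lossless pruner up to probability $\delta$ (Theorem 4).

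## 2 Preliminaries

### 2.1 Stochastic Dynamic Trees

Fix a context and a finite vocabulary. Nodes are token strings of length less than $D$, and the root is the empty string. We write $v\preceq w$ if $v$ is a prefix of $w$. The target and draft distributions after $w$ are $p_w$ and $q_w$.

We use the pools of [5]. The pool at $w$ has $K$ tokens:

- the $m$ most probable draft tokens, called the *leads*;
- one *sample* $Y_w\sim\tilde q_w$, where $\tilde q_w$ is $q_w$ conditioned on avoiding the leads;
- the $K-m-1$ most probable remaining tokens, called the *fills*.

We assume that the mass outside the leads is positive. All the $Y_w$ are drawn independently in advance, and $\mathcal U(Y)$ is the tree formed by their pools. We write $Y_{\preceq w}=(Y_v)_{v\preceq w}$, and $Y_{\prec w}$ for the same list without $Y_w$.

A **pruner with budget $R$** uses $q$, $Y$ and private randomness to return a rooted subtree $T\subseteq\mathcal U(Y)$ with at most $R$ nodes, root included. The sample at $w$ is *kept* if $wY_w\in T$, and *dropped* otherwise. As in [5], a fill may be kept only together with its sampled sibling. Declining to expand a node counts as pruning.

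A pruner is **blind** if it can process the samples one at a time, in an adaptive order, deciding whether to keep each before reading it. RheoSampling is blind: by the slot-determinism lemma of [5], the next slot it admits is determined by the nodes already admitted.

### 2.2 Verification and Acceptance Length

RheoVerification [5, Algorithm 1] starts at the root. At a node $w$ whose sample $y$ was kept, it emits $x$ with probability

$$
\kappa_w(x\mid y)=\mathbf 1_{x=y}\min\Bigl(1,\frac{p_w(y)}{\tilde q_w(y)}\Bigr)+\Bigl(1-\frac{p_w(y)}{\tilde q_w(y)}\Bigr)_+r_w(x),
$$

where $r_w=\operatorname{norm}((p_w-\tilde q_w)_+)$. The second term is zero when $p_w=\tilde q_w$. If the sample was dropped, the verifier emits $x\sim p_w$. It moves to $wx$ if $wx\in T$ and stops otherwise. The standard rejection-sampling identity [1, 2] is

$$
\sum_y\tilde q_w(y)\,\kappa_w(x\mid y)=p_w(x).\tag{1}
$$

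A pruner is **lossless** if, for every target $p$, the emitted block followed by autoregressive sampling from $p$ has law $p$.

Performance is measured under a prior $\Pi$ on targets, which represents what is known before the target pass. Pruners may depend on $\Pi$, and $\Pi$ may be a point mass. The **acceptance length** $\tau$ is the expected number of tokens emitted in the cycle, including the last one. Losslessness is required for all targets, including those outside the support of $\Pi$.

## 3 Method

### 3.1 Dropping a Sample Redraws It

**Repaired samples.** Set $\hat Y_w=Y_w$ if the sample at $w$ is kept. Otherwise, let $\hat Y_w$ be a fresh independent draw from $\tilde q_w$. By (1), verification has the same law as the walk that uses $\kappa_w(\cdot\mid\hat Y_w)$ at every node. The repaired samples are only a device for the analysis.

**Reach.** For an assignment $y$ of samples, define

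$$
a(w;y)=\mathbb E_{p\sim\Pi}\prod_{vx\preceq w}\kappa_v(x\mid y_v).
$$

The reach depends only on $y_{\prec w}$. It equals $1$ at the root, and $\sum_x a(wx;y)=a(w;y)$. One token is emitted at each visited node, so

$$
\tau=\mathbb E\sum_{w\in T}a(w;\hat Y).\tag{2}
$$

We abbreviate $a(w;Y)$ to $a(w)$.

**Three node types.** Our examples take $m=1$ and use the nodes in Table 1. Token $0$ is always the lead, and any tokens beyond $0,1,2$ have probability zero. The targets at different forks are independent under $\Pi$.

*Table 1: Node types.*

| Type | $q_w$ | $p_w$ | $\tilde q_w$ | Emitted token |
|---|---|---|---|---|
| Fork | $(\frac12,\frac12,0)$ | $\delta_0$ or $\delta_1$, equally likely | $\delta_1$ | $0$ or $1$, equally likely |
| Gate | $(1-\eta,\eta(1-\eta),\eta^2)$ | $(1-\eta,0,\eta)$ | $(0,1-\eta,\eta)$ | $0$ if $\hat Y_w=1$; $2$ if $\hat Y_w=2$ |
| Run | $(1-\eta,\eta,0)$ | $\delta_0$ | $\delta_1$ | $0$ |

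A gate is *passed* when token $0$ is emitted. A kept sample either opens the gate or closes it. After a drop, the gate is passed with probability $1-\eta$.

**A two-branch example.** Let the root be a fork whose children are two gates with $\eta=\frac12$. A passed gate leads to runs, and all other nodes are forks. Always keep the right gate's sample. Keep the left gate's sample exactly when the two samples differ. Spend the remaining budget on one run, as in Table 2.

*Table 2: A lossless pruner that is not blind.*

| Samples (left, right) | Left sample | Run placed on the | Probability of passing that gate |
|---|---|---|---|
| $(1,1)$ | dropped | right | $1$ |
| $(2,1)$ | kept | right | $1$ |
| $(1,2)$ | kept | left | $1$ |
| $(2,2)$ | dropped | left | $1/2$ |

Each repaired gate sample is uniform on $\{1,2\}$, so this pruner is lossless by Theorem 1 below. It attains $\tau/R\to7/16$. Under a blind pruner the two repaired samples are independent, and both gates are closed with probability $1/4$. Its limit is therefore at most $3/8$.

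### 3.2 RelayPruning: Cancelling the Bias Across Branches

To amplify this gain, we arrange many forks and gates so that independent samples almost always close every branch.

**The instance.** Put

$$
d=\lfloor\tfrac12\log_2R\rfloor,\qquad n=2d,\qquad \eta=2^{1/n}-1,\qquad H=1+d(n+1),\qquad D=R.
$$

The first $H$ layers consist of one fork layer and then $d$ *stages*. Each stage is one fork layer followed by $n$ gate layers.

The *skeleton* consists of the strings of length at most $H$ that take token $0$ or $1$ at fork layers and token $0$ at gate layers. Its internal nodes have the type of their layer. Its $2^{d+1}$ leaves, and all their descendants, are runs. Every other node is a fork.

**Algorithm 1: RelayPruning**

1. Keep the skeleton and give the root a baton. Process the skeleton from the root down.
2. At a fork holding a baton, hand it to a uniformly random child.
3. At a gate $w$ holding a baton, keep the sample if and only if $Y_w=1$. In either case, hand the baton to $w0$.
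4. At a gate $w$ without a baton, let $\theta=(1+\eta)^j/4$, where $j\in\{0,\dots,n-1\}$ is its position in the stage. If $Y_w=2$, then with probability $\theta/(1-\theta)$ keep the sample and give $w0$ a new baton. In all other cases, drop the sample.
5. Attach a chain of $\lfloor R/2\rfloor$ lead tokens to the leaf holding the root's baton.

Step 3 ensures that the root's baton never meets a kept sample that closes its gate. Step 4 keeps closing samples on other branches, at exactly the rate that cancels the resulting bias.

### 3.3 ReachProxy: A Blind Rule with a Matching Guarantee

Our upper bound uses a global top-$B$ rule with a particular proxy.

**Algorithm 2: ReachProxy**

1. Admit the root.
2. Once $w$ is admitted, make its sampled slot available with score $a(w)$.
3. Once that slot is admitted, read $Y_w$ and make each deterministic child $wx$ available with score $a(wx)$.
4. Repeatedly admit a highest-scoring available slot, until there are $B$ nodes or no slots remain.

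The sampled slot inherits its parent's entire score. After admission, its value rescales the scores of both its descendants and its siblings. The rule reads only kept samples, so it is blind.

## 4 Theoretical Guarantees

**The dependence challenge.** An arbitrary pruner may correlate every decision with every sample. The verifier, however, follows a single path, and this turns out to determine exactly which correlations are allowed.

**Theorem 1 (Characterization of losslessness).** *A pruner is lossless if and only if, for every node $w$,*

$$
\hat Y_{\preceq w}\sim\bigotimes_{v\preceq w}\tilde q_v.
$$

*For a blind pruner, the entire family $\hat Y$ has the product law.*

**Proof sketch.** The output error at a string is a multilinear form in the kernels along its path. As the target varies, those kernels span all functions of the samples, so every coefficient must vanish. The full proof is in Appendix A.

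In particular, Theorem 1 recovers the losslessness of RheoSampling. The next theorem shows that the extra independence of blind pruners is costly.

**Theorem 2 (Superiority of RelayPruning).** *Let $m=1$ and $K\ge2$. For all sufficiently large $R$, RelayPruning is lossless and has budget $R$. On the instance of Section 3.2, $\tau_{\rm Relay}\ge\sqrt R/8$, and every blind pruner with budget $B\ge R$ satisfies*

$$
\tau\le\frac{100B}{R\log_2R}\,\tau_{\rm Relay}.\tag{3}
$$

*The same bounds hold for one fixed target within total variation $O(1/\log R)$ of the draft at every node.*

**Proof sketch.** Whether a node holds a baton is independent of the repaired samples above it, which gives losslessness. The root's baton crosses all its gates with probability at least $1/2$. Under blind pruning, the open branches form a branching process with mean at most one, which survives with probability $O(1/d)$. See Appendix B.

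**Survival may depend on identity.** Consider two consecutive gates under RelayPruning. If the first sample is kept, the second gate holds a baton. Its sample then survives only when it equals $1$. Thus even this form of conditional selection is compatible with exact losslessness.

**Theorem 3 (Near-optimality of ReachProxy).** *Fix any draft model, prior and pool parameters, and let $L=\min(D,R)$. Every lossless pruner with budget $R$ satisfies, for every $B\ge1$,*

$$
\tau\le1+\Bigl(1+\frac{4R}{B}\log_2(4L)\Bigr)\,\tau_{\rm Reach}(B).
$$

**Proof sketch.** Theorem 1 lets us rebuild the tree with independent branches, preserving its expected size and total reach. The size may now fluctuate. A second-moment bound controls it, using the fact that a node passes more than half its reach to at most one child. See Appendix C.

**Theorem 4 (Simulation with high probability).** *Fix a prior, a lossless pruner with budget $R$, and $\delta\in(0,1)$. There is a blind pruner with budget at most $2R/\delta$ such that, for every $k$,*

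$$
\Pr_{\rm blind}(\text{at least }k\text{ tokens are emitted})\ \ge\ \Pr_{\rm original}(\text{at least }k\text{ tokens are emitted})-\delta.
$$

The proof is in Appendix C.4. It follows that an advantage surviving a large increase in the blind budget must come from rare, long cycles.

**Corollary 5 (The cost of blindness).** *For $B\ge R$, compare the best lossless acceptance length at budget $R$ with the best blind acceptance length at budget $B$. The supremum of their ratio over all instances is*

$$
\Theta\Bigl(1+\frac{R\log R}{B}\Bigr).
$$

*Proof.* The upper bound follows from Theorem 3 and $\tau_{\rm Reach}\ge1$. The lower bound follows from Theorem 2 and the instance $D=1$, whose ratio is one. ∎

## 5 Comparison with Noise-Coupled Trees

DICE [8] and Pando [9] avoid selection bias by drawing the verifier's randomness in advance and letting the tree builder read it. Pando uses independent noise at different prefixes. DICE shares one noise vector among all nodes at a given depth.

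Both are **layer-wise noise schemes** in the following sense. Each node $v$ has noise $\xi_v$, and the noise is independent of the target. The tree is any rooted tree of at most $B$ nodes, chosen using all the noise. The token emitted at $v$ is drawn from a law that depends only on $v$, $p_v$ and $\xi_v$, and that averages to $p_v$.

**Theorem 6.** *On the instance of Section 3.2, for all sufficiently large $R$:*

1. *Every layer-wise noise scheme with independent $\xi_v$ and budget $B\ge R$ satisfies (3).*
2. *Suppose instead that the noise is shared within each depth and independent between depths, and that the emission rule depends only on $p_v$ and $\xi_v$. Then $\tau=O(\log^2R)$ at budget $R$.*

The proof is in Appendix B.3. Deterministic trees verified by target sampling fall under the second case, with constant noise.

*Table 3: Proved acceptance lengths on this instance at budget $R$.*

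| Method | $\tau$ |
|---|---|
| Deterministic trees, or depth-shared noise | $O(\log^2R)$ |
| Any blind pruner, or independent node noise | $O(\sqrt R/\log R)$ |
| RelayPruning with unchanged RheoVerification | $\Omega(\sqrt R)$ |

## 6 Related Work

**Dynamic trees and pruning.** EAGLE-2 [3] and OPT-Tree [4] rank deterministic candidates by estimated acceptance probability. RheoSampling [5], DySpec [6] and DSpark [7] decide on sampled tokens without anticipating their values, while Tsubame [10] fixes a topology before repopulating it. DySpec already scores a slot before sampling and then updates its child and sibling scores. DICE and Pando use noise-conditioned scores. ReachProxy follows these ideas; its guarantee against all lossless pruners is the new part. We know of no earlier characterization of that class, or separation of it from blind pruning.

**Verification strategies.** Block Verification [11], Traversal Verification [12] and UniVer [13] improve acceptance by coordinating verification across depths. Here the verifier stays fixed, and only the choice of retained nodes changes.

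**Probabilistic tools.** Blindness is related to ignorable missingness [14]. Compensating a favorable selection on outcomes that do not matter recalls the hat problem [15], and the loss from independent branches is a correlation gap in the spirit of [16]. The root's baton resembles the spine of a branching process, and the $O(1/d)$ survival bound is the classical Kolmogorov estimate; see [17] for both. Appendix C uses heavy and light edges [18] and the slenderness cost of Orseau, Hutter and Lelis [19].

## 7 Conclusion

Under RheoVerification, pruning is lossless exactly when the repaired samples have the product law along every path. Proxy rules also make different branches independent. This costs a factor $\Theta(\log R)$ in the worst case: RelayPruning attains the gap, and ReachProxy shows that it cannot be larger. Dependence between branches is therefore a design choice for dynamic trees, alongside the scores and the verifier.

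## Appendix A. Characterization of Lossless Pruning

### A.1 A Structural Property of the Verifier

**Lemma 7 (Spanning).** *Fix $w$ and a token $x$. As $p_w$ varies, the functions $y\mapsto\kappa_w(x\mid y)$ span all real functions on the support of $\tilde q_w$.*

*Proof.* Let $e_y$ be the indicator of $y$ on this support, with $e_x=0$ if $x$ lies outside it. The choice $p_w=\tilde q_w$ gives $e_x$.

For $y\ne x$ in the support, form $p_w$ from $\tilde q_w$ by moving all the mass of $y$ to $x$. Then sample $y$ is always replaced by $x$, and every other sample is accepted. This choice gives $e_x+e_y$. ∎

### A.2 Proof of Theorem 1

**Step 1: Restating independence.** Define

$$
\Delta_w(y,y')=\Pr(w\in T,\ \hat Y_{\prec w}=y,\ \hat Y_w=y')-\Pr(w\in T,\ \hat Y_{\prec w}=y)\,\tilde q_w(y').
$$

The corresponding expression with $w\notin T$ vanishes, since the sample at $w$ is then dropped and $\hat Y_w$ is fresh. Deleting the event $w\in T$ from both terms therefore leaves $\Delta_w$ unchanged.

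Consequently, the product condition in Theorem 1 holds if and only if every $\Delta_w$ vanishes. In that case,

$$
\hat Y_w\text{ is independent of }(\mathbf 1_{w\in T},\hat Y_{\prec w}).\tag{4}
$$

**Step 2: Restating losslessness.** Fix a target $p$. Let $f(w)$ be the probability that the verifier visits $w$ as a node of $T$. Let $h(wx)$ be the probability that it visits $w$ and emits $x$ there. Let $o(w)$ be the probability that the output, continued from $p$, starts with $w$. Then

$$
o(wx)=h(wx)+\bigl(o(w)-f(w)\bigr)p_w(x).
$$

Thus the output has law $p$ if and only if $h(wx)=f(w)p_w(x)$ for all $w,x$. By (1),

$$
h(wx)-f(w)p_w(x)=\sum_{y,y'}\Delta_w(y,y')\,\kappa_w(x\mid y')\prod_{vu\preceq w}\kappa_v(u\mid y_v).\tag{5}
$$

**Step 3: Varying the target.** If every $\Delta_w$ vanishes, (5) gives losslessness.

Conversely, suppose (5) vanishes for all targets. The array $\Delta_w$ does not depend on $p$, and the target distributions at the prefixes of $w$ can be chosen separately. By Lemma 7, the products of kernels in (5) span all functions of $(y,y')$. Hence $\Delta_w=0$.

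**Step 4: Blind pruners.** Fix the pruner's private randomness. Let $Y'$ be an independent copy of $Y$ that supplies the fresh draws, and exchange $Y_w$ with $Y'_w$ at every dropped sample.

This transformation preserves the probability of each point $(Y,Y')$. It is also injective: each decision precedes the reading of its sample, so the decisions can be replayed and the exchanges undone one at a time. It is therefore a measure-preserving bijection of a finite space. Its first component is $\hat Y$, which thus has the law of $Y$. ∎

## Appendix B. The Superiority of RelayPruning

### B.1 Budget and Losslessness

The skeleton has at most $(H+1)2^{d+1}$ nodes, and each gate adds at most one sampled leaf. Together these number at most $4(H+1)\sqrt R\le R/2$ for large $R$. Adding the final chain respects the budget and the depth limit.

Since $(1+\eta)^n=2$, Step 4 of Algorithm 1 has $\theta<1/2$. Its coin is therefore well defined.

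Let $A_w$ indicate that the skeleton node $w$ holds a baton. We prove by induction on depth that:

- $\hat Y_{\prec w}$ has the product law and is independent of $A_w$;
- $\Pr(A_w=1)$ equals $1$ at the root, $1/2$ at other forks and at leaves, and $(1+\eta)^j/4$ at gate $j$ of a stage.

At a fork, $\hat Y_w$ is constant. The baton passes to a given child by an independent fair coin, so independence is preserved and the baton probability halves.

At a gate, write $\theta=\Pr(A_w=1)$. The pair $(\hat Y_w,A_{w0})$ is a function of $A_w$ and new randomness, so it is independent of $\hat Y_{\prec w}$. There are three ways for $w0$ to receive a baton:

$$
\begin{aligned}
\Pr(A_{w0}=1,\hat Y_w=y)
&=\underbrace{\theta(1-\eta)\mathbf 1_{y=1}}_{\text{old baton, sample kept}}
+\underbrace{\theta\eta\,\tilde q_w(y)}_{\text{old baton, sample dropped}}
+\underbrace{(1-\theta)\eta\frac{\theta}{1-\theta}\mathbf 1_{y=2}}_{\text{new baton}}\\
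&=\theta(1+\eta)\,\tilde q_w(y).
\end{aligned}
$$

If $A_{w0}=0$, the sample was dropped, so $\hat Y_w$ again has conditional law $\tilde q_w$. Thus $\hat Y_w\sim\tilde q_w$ is independent of $A_{w0}$, and the baton probability is multiplied by $1+\eta$. This completes the induction.

All samples outside the internal nodes of the skeleton are dropped, so their repairs are fresh. Every path therefore has the product law, and Theorem 1 gives losslessness.

### B.2 Acceptance Length of RelayPruning

The path of the root's baton is chosen independently of $Y$. Its $d+1$ forks contribute a factor $2^{-(d+1)}$ to the reach.

At each of its $nd$ gates, the repaired sample equals $2$ only if both the original and the fresh draw equal $2$. These events are independent and have probability $\eta^2$. Since $\eta\le1/n$,

$$
(1-\eta^2)^{nd}\ge1-d/n=\tfrac12.
$$

Counting only the root and the final chain in (2),

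$$
\tau_{\rm Relay}\ge1+\lfloor R/2\rfloor\,2^{-(d+2)}\ge R\,2^{-d}/8\ge\sqrt R/8.\tag{6}
$$

### B.3 Proofs of Theorems 2 and 6

Consider a layer-wise noise scheme, and define reach using its emission rule. At a fork, the target is a point mass unknown to the tree builder, so each of the two children receives half the reach. At a run, token $0$ receives all of it. At a gate $v$, token $0$ receives a fraction $\rho_v\in[0,1]$, which is a function of $\xi_v$ with mean $1-\eta$.

By (2) and Theorem 1, blind pruners obey the same description, with independent noise $\xi=\hat Y$.

**Step 1: A bound for every tree.** Let $M$ be the maximum, over skeleton leaves, of the product of the $\rho_v$ on the path to that leaf. Divide the nodes of a tree of size at most $B$ into three groups.

- Nodes of depth at most $H+\log_2B$ contribute at most $H+\log_2B+1$, since each layer has total reach one.
- A deeper node that does not descend from a skeleton leaf has crossed more than $\log_2B$ forks. Its reach is at most $1/B$.
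- A descendant of a skeleton leaf has reach at most $2^{-(d+1)}M$.

Hence

$$
\tau\le H+\log_2B+2+B\,2^{-(d+1)}\,\mathbb EM.\tag{7}
$$

**Step 2: Independent noise.** Given the $\rho_v$, open each gate independently with probability $\rho_v$. The conditional probability of an open path to some leaf is at least $M$. Unconditionally, the gates are independently open with probability $1-\eta$.

A branch passes one stage with probability $(1-\eta)^n\le(1+\eta)^{-n}=1/2$. Let $s_k$ be the probability of an open path through $k$ stages from one node. Then

$$
s_0=1,\qquad s_{k+1}\le1-(1-s_k/2)^2=s_k-s_k^2/4.
$$

This gives $1/s_{k+1}\ge1/s_k+1/4$, so $s_d\le4/d$. Accounting for the initial fork, $\mathbb EM\le8/d$.

For large $R$ and all $B\ge R$, we have $H+\log_2B+2\le B2^{-d}/d$. Indeed, the left side is $O(\log^2B)$ and the right side is at least $\sqrt B/\log_2B$. Therefore (7) gives $\tau\le5B2^{-d}/d$. By (6),

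$$
\frac{\tau}{\tau_{\rm Relay}}\le\frac{40B}{Rd}\le\frac{100B}{R\log_2R}.
$$

This proves (3) and the first part of Theorem 6.

**Step 3: A fixed target.** Set $p_w=q_w$ at every fork. RheoVerification then emits each of $0,1$ with probability $1/2$ there. The reach function is unchanged, so every pruner has the same acceptance length as before. At each node, the total variation distance between $p_w$ and $q_w$ is now at most $\eta=O(1/\log R)$. This completes Theorem 2.

**Step 4: Depth-shared noise.** All gates in one layer now have the same $\rho_v$, and different layers are independent. Thus $\mathbb EM=(1-\eta)^{nd}\le2^{-d}$. Since $4^d>R/4$, (7) with $B=R$ gives

$$
\tau\le H+\log_2R+4=O(\log^2R).
$$

This completes Theorem 6. ∎

## Appendix C. Near-Optimality of Blind Pruning

Throughout, $T$ is the output of a lossless pruner with budget $R$.

### C.1 Decoupling the Branches

Define $\pi_w(y_{\prec w})=\Pr(w\in T\mid\hat Y_{\prec w}=y_{\prec w})$. By (4), additionally conditioning on $\hat Y_w$ does not change this probability. Since $wx\in T$ implies $w\in T$, we obtain $\pi_{wx}\le\pi_w$ pointwise.

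Now grow a tree $T'$ on independent samples $Y$. Start from the root. Whenever $w\in T'$, include each child $wx$ by an independent coin with probability $\pi_{wx}(Y)/\pi_w(Y)$.

**Lemma 8 (Decoupling).** *The tree $T'$ lies in $\mathcal U(Y)$ and has at most $L$ layers. For every $w$,*

$$
(\mathbf 1_{w\in T'},Y_{\preceq w})\ \overset{\rm law}{=}\ (\mathbf 1_{w\in T},\hat Y_{\preceq w}).\tag{8}
$$

*For every $v$,*

$$
\mathbb E\bigl[\#\{w\in T':w\succeq v\}\ \big|\ v\in T',\ Y_{\preceq v}\bigr]\le R.\tag{9}
$$

*Proof.* The inclusion probabilities telescope to $\Pr(w\in T'\mid Y)=\pi_w(Y)$. Together with Theorem 1 and (4), this proves (8).

Repair leaves a pool unchanged if its sample was kept, and $T$ retains only leads in the other pools. Hence $T\subseteq\mathcal U(\hat Y)$. Also, $T$ has at most $L$ layers. Both properties are determined path by path, so (8) transfers them to $T'$.

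Finally, apply (8) to each $w\succeq v$ and sum. The left side of (9) equals the corresponding conditional expectation for $(T,\hat Y)$. That expectation is at most $R$ because $|T|\le R$ always. ∎

### C.2 Coverage of ReachProxy

For $\lambda\in(0,1]$, let $N_\lambda=\#\{w\in\mathcal U(Y):a(w)\ge\lambda\}$.

**Lemma 9 (Coverage).**

$$
\tau_{\rm Reach}(B)\ge\int_0^1\mathbb E\min(N_\lambda,B/2)\,d\lambda.
$$

*Proof.* ReachProxy keeps the sample at every strict ancestor of an admitted node. Thus $a(w;\hat Y)=a(w)$ on its tree. It suffices to show that it admits at least $\min(N_\lambda,B/2)$ nodes of reach at least $\lambda$.

Suppose some $u\in\mathcal U(Y)$ with $a(u)\ge\lambda$ is never admitted. At any step, consider its deepest admitted ancestor. Either that ancestor's sampled slot is available, or the next node toward $u$ is an available deterministic child. In both cases an available slot has score at least $\lambda$.

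The algorithm therefore fills its budget using only scores at least $\lambda$. Each admitted node has reach at least $\lambda$ or is the sampled child of such a node. Since a node has only one sampled child, at least $B/2$ admitted nodes have reach at least $\lambda$. ∎

### C.3 Proof of Theorem 3

Call $w$ *counted* if $w\in T'$ and $a(w)\ge\lambda$. Let $Z_\lambda$ be the number of counted nodes. By (2) and Lemma 8,

$$
\tau=\int_0^1\mathbb EZ_\lambda\,d\lambda,\qquad \mathbb EZ_\lambda\le R,\qquad Z_\lambda\le N_\lambda.
$$

The range $\lambda<1/R$ contributes at most $1$. Fix $\lambda\ge1/R$, and write $Z=Z_\lambda$ and $\ell=\log_2(4L)$.

**Step 1: Charging pairs.** Call an edge $(v,vx)$ *light* if $a(vx)\le a(v)/2$. At most one edge out of each node is not light.

A counted node $w$ *charges* a counted node $w'$ in either of two cases:

- $w\preceq w'$;
- the two nodes are incomparable, and the path to $w$ leaves their last common ancestor by a light edge.

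In every pair, at least one node charges the other. Hence $Z^2$ is at most twice the number of charges.

**Step 2: Charges made by one node.** Condition on $w\in T'$ and on $Y_{\preceq w}$. This determines whether $w$ is counted and which edges of its path are light. Let $v_0,\dots,v_{J-1}$ be the upper endpoints of those light edges, in order, and put $v_J=w$. Then $a(v_j)\le2^{-j}$.

For $j<J$, let group $j$ consist of the counted nodes that branch off the path at $v_j$. Let group $J$ consist of the counted nodes $w'\succeq w$. These groups contain everything that $w$ charges. Each satisfies two bounds.

- Given $v_j\in T'$ and $Y_{\preceq v_j}$, group $j$ depends only on coins and samples not involved in our conditioning. By (9), its expected size is at most $R$.
- Each layer below $v_j$ has total reach $a(v_j)$. The group's size is therefore at most $La(v_j)/\lambda\le RL2^{-j}$.

The expected number of charges made by $w$ is consequently at most

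$$
R\sum_{j\ge0}\min(1,L2^{-j})\le R\ell.
$$

For the last inequality, write $L=2^{k+f}$ with $k$ an integer and $0\le f<1$. The sum equals $k+1+2^f\le k+2+f$.

Summing over $w$ gives

$$
\mathbb EZ^2\le2R\ell\,\mathbb EZ.\tag{10}
$$

**Step 3: Truncation.** Let $b=B/2$ and assume $\mathbb EZ>0$. By Cauchy–Schwarz and (10),

$$
\mathbb E\min(Z,b)\ge b\,\mathbb E\frac{Z}{Z+b}\ge\frac{b(\mathbb EZ)^2}{\mathbb EZ^2+b\,\mathbb EZ}\ge\frac{b\,\mathbb EZ}{2R\ell+b}.
$$

Thus $\mathbb EZ_\lambda\le(1+4R\ell/B)\,\mathbb E\min(N_\lambda,B/2)$, which also holds when $\mathbb EZ=0$. Integrating over $\lambda\ge1/R$ and applying Lemma 9 proves the theorem. ∎

### C.4 Proof of Theorem 4

Define

$$
c(w)=\sum_{v\preceq w}\frac1{a(v)},\qquad T''=\{w\in T':c(w)\le R/\delta\},
$$

with $1/0=\infty$. The set $T''$ is a rooted subtree of $T'$.

Draw $p\sim\Pi$, and let $X$ be the path generated by the kernels $\kappa_v(\cdot\mid Y_v)$ without pruning. Then $\Pr(w\preceq X\mid Y,T')=a(w)$.

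**Budget.** Every node of $T''$ has positive reach, so

$$
|T''|=\mathbb E\Bigl[\sum_{w\in T'',\,w\preceq X}\frac1{a(w)}\ \Big|\ Y,T'\Bigr]\le R/\delta.
$$

The inequality holds because the sum equals $c$ at the last node of $X$ in $T''$.

Our pruner keeps $T''$ and the sampled children of its nodes, for a total of at most $2R/\delta$ nodes. Membership of $w$ in $T''$ is determined by $Y_{\prec w}$ and private coins. The pruner can therefore run from the root down and is blind. It accepts every node of $X$ that lies in $T''$.

**Acceptance.** The sum of $1/a(w)$ over the nodes of $X$ in $T'$ has expectation at most $\mathbb E|T'|\le R$. By Markov's inequality, with probability at least $1-\delta$ all those nodes lie in $T''$.

Finally, the probability that $X$ has at least $k$ nodes in $T'$ is

$$
\mathbb E\sum_{w\in T',\,|w|=k-1}a(w).
$$

By (8), this equals the probability that the original pruner emits at least $k$ tokens. ∎

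## Appendix D. Limitations

**Worst-case, single-cycle results.** RelayPruning is designed for the instance of Section 3.2, and its advantage comes from rare, long cycles. We report no experiments and claim no separation in long-run throughput. By Theorem 3, the gap is bounded when the depth is bounded.

**Requirements of ReachProxy.** Its guarantee assumes that reach can be evaluated under the prior, and that expansion is not cut short by a narrow beam. We do not analyze estimation error or drafting time.

**Scope of the verifier.** The characterization and the proxy guarantees concern RheoVerification with one sample per pool. Theorem 6 covers a wider class of layer-wise schemes, but not the sequence-level verifiers of [11–13].
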